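\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mH}{\mathbb{H}}
\newcommand{\mL}{\mathbb{L}}
\newcommand{\mM}{\mathbb{M}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Do}{\mathrm{Do}}
\newcommand{\Tm}{\mathrm{Tm}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cint}{C_{\mathrm{int}}}
\newcommand{\Ciso}{C_{\mathrm{iso}}}
\newcommand{\Ccon}{C_{\mathrm{con}}}
\newcommand{\Csim}{C_{\mathrm{simp}}}
\newcommand{\Cmec}{C_{\mathrm{mech}}}

\title{\textbf{The Cost of Mechanism-Level Abstraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
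\maketitle

\begin{abstract}
Lorenz and Tull call a constructive causal abstraction \emph{mechanism-level} when it relates the individual mechanisms of two models as well as their responses to interventions. They ask whether the constructive abstractions of interest are always of this kind. We determine what it costs to insist that they are. Our high-level models are finite, with $m$ variables and all non-inputs observed. We measure the size of low-level circuits of fan-in two, and place no restriction on the abstraction maps.

Any constructive abstraction can be made mechanism-level by enlarging the circuit by a factor of at most $2m$. Explicit models of depth one show that a factor $\Omega(m)$ is necessary, even if the circuit, the alignment and the maps are all chosen afresh. A factor $\Omega(m/\log^2 m)$ can be necessary when all high-level in- and out-degrees are at most two. For deterministic high-level models, the worst-case factor becomes $\Theta(2^m)$ if one starts from an interchange or an iso-constructive abstraction. Finally, on any fixed graph whose non-inputs have at least two parents, we find the exact least size of a constructive abstraction for almost all deterministic models with $k$-bit variables, as $k\to\infty$. For these models the mechanism level costs nothing extra.
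\end{abstract}

\section{Introduction}\label{sec:intro}

A causal explanation of a computation divides it into steps, each with its own causes. An efficient implementation has reason to disregard this division, since unrelated steps can often be carried out more cheaply together than apart. The explanation may then predict the effect of every intervention correctly, although its steps do not correspond to separate parts of the machine.

The framework of Lorenz and Tull \cite{LT26} makes this distinction precise. A \emph{constructive abstraction} \cite{BH19} reads each high-level variable $X$ off a block $\pi(X)$ of low-level variables, in such a way that interventions at the two levels agree. It is \emph{mechanism-level} when the low-level diagram can moreover be obtained by substituting a diagram for each high-level mechanism. Their characterisation theorem reduces this to graphical conditions on $\pi$, the weakest being that $\pi$ is \emph{simple}. They ask whether every constructive abstraction of practical interest is simple, and whether good abstractions should be expected to be mechanism-level \cite[Secs.~6.2 and~8]{LT26}.

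\paragraph{A quantitative question.}
Small counterexamples say little about these questions, since a different alignment or a slightly different low-level model may repair them. We therefore fix only the high-level model, with $m$ variables, and compare the \emph{smallest} circuits admitting each kind of abstraction to it. If the sizes always agreed up to a constant factor, one could restrict attention to the mechanism level at little loss. Our main result is that they do not.

\begin{center}
\fbox{\parbox{0.8\textwidth}{\centering In the worst case, making a constructive abstraction mechanism-level multiplies circuit size by $\Theta(m)$.}}
\end{center}

Throughout, models are finite, all non-input variables are observed, circuits have fan-in two, and abstraction maps are arbitrary surjections. We prove the following.

\begin{itemize}
\item \emph{The optimal factor}: A factor $2m$ always suffices, and $\Omega(m)$ is necessary for a model consisting of lookups in a common table (Theorem~\ref{thm:main}). The lower bound tolerates noise and a constant probability of error. For this model no circuit of near-optimal size has a simple alignment.

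\item \emph{Sparse models}: A factor $\Omega(m/\log^2m)$ is necessary for certain monoidal powers of a model with in- and out-degrees at most two (Theorem~\ref{thm:sparse}).

\item \emph{Weaker starting points}: For deterministic high-level models, passing from an interchange or iso-constructive abstraction to a mechanism-level one costs a factor $\Theta(2^m)$ in the worst case. The same factor is already needed to reach a constructive one (Theorem~\ref{thm:weak}).

\item \emph{An exact formula}: Fix a graph in which every non-input has at least two parents. For almost all deterministic models on it with $k$-bit variables, as $k\to\infty$, the constructive and mechanism-level costs both equal $k$ times the number of directed paths starting at inputs (Theorem~\ref{thm:generic}).
\end{itemize}

\paragraph{Related work.}
We take our definitions from \cite{LT26}, where it is explained that mechanism-level abstraction is also implicit in \cite{ED25}. Interchange and distributed abstractions originate in \cite{GLIP21,GWP24}. Fan and Zhang \cite{FZ26} have since characterised constructive abstraction maps by their preservation of composites of interventions. These works concern the properties of a given abstraction. We know of no earlier comparison of the least low-level sizes that the notions permit.

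The closest quantitative result is from circuit complexity. Suppose that each high-level non-input is a parity of input bits, as specified by a matrix. A circuit with a simple alignment then gives an OR-circuit for that matrix. The separation of OR- from XOR-circuits by Boyar and Find \cite{BF15} therefore implies a factor $\Omega(m/\log^2m)$, on dense graphs. Such models cannot give more than $O(m/\log m)$, by Lupanov's upper bound for cancellation-free circuits (see \cite{BF15}). We obtain the optimal order using the multiselection circuits of Holmgren and Rothblum \cite{HR24} and the entropy bound for random access codes \cite{ANTV02}. The saving in our sparse example is an instance of mass production, which goes back to Uhlig \cite{Uhl74}.

Usual circuit lower bounds do not apply directly, because an unrestricted abstraction map can do the computing itself. Sutter et al.\ \cite{SMHP25} show that this can make input-restricted distributed abstraction vacuous. Chalmers \cite{Cha96} discusses spurious implementations which merely record their own history, and observes that they grow exponentially. Our Proposition~\ref{prop:unfold} is a version of his construction, and Theorem~\ref{thm:generic} shows that the growth is generically unavoidable. The same construction is what the compactness requirement excludes in homomorphic encryption \cite{Gen09}. Our use of long parities is inspired by their role in that subject \cite{Rot11,BL13}, and is combined with Shannon's counting argument \cite{Sha49}.

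\subsection{Overview}

Section~\ref{sec:setup} recalls the notions of abstraction and defines their costs. Figure~\ref{fig:overview} summarises the results.

\begin{figure}[h]
\centering
\begin{tabular}{l|l|c}
Given abstraction & High-level models & Factor \\ \hline
constructive & all & $\Theta(m)$ \\
constructive & in- and out-degrees $\le2$ & between $\Omega(m/\log^2m)$ and $2m$ \\
interchange & deterministic & $\Theta(2^m)$ \\
iso-constructive & deterministic & $\Theta(2^m)$ \\
constructive & generic, as in Theorem~\ref{thm:generic} & $1$
\end{tabular}
\caption{Worst-case growth in circuit size needed to reach the mechanism level.}
\label{fig:overview}
\end{figure}

\paragraph{Sharing work.}
A circuit can answer many lookups for about the price of one, by letting the addresses interact in ways that do not affect the answers. Simplicity forbids this interaction, so that each lookup must read the whole table separately. This is the content of Section~\ref{sec:main}.

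\paragraph{Postponing work.}
A circuit can also avoid evaluating a mechanism by passing its arguments on and leaving the evaluation to the abstraction map. Interventions can place a different unevaluated argument on every directed path, and a small circuit must confuse some of the resulting lists. In Section~\ref{sec:terms} we show that few mechanisms are compatible with such confusion, and deduce the result for sparse models. Sections~\ref{sec:weak} and~\ref{sec:generic} apply the method to the weaker abstractions and to generic models. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Models, abstractions and costs}\label{sec:setup}

Logarithms are to base two. We write $|X|$ for the number of values of a variable $X$, and $\#B$ for the number of variables in a set $B$. A set of variables also denotes the product of their value sets. Paths are directed and may have length zero, so each vertex is its own ancestor.

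\subsection{Causal abstraction}

A \emph{causal model} $\mM$ consists of a finite DAG of variables with non-empty finite value sets, a set of parentless variables called \emph{inputs}, and a probability channel $c_X\colon\Pa(X)\to X$, the \emph{mechanism}, for each non-input $X$. It is \emph{deterministic} when the mechanisms are functions. The outputs are all the non-inputs. For a set $S$ of non-inputs, $\mM_{\Do(S)}$ is the channel from the inputs and $S$ to the outputs obtained by deleting the mechanisms of $S$.

We always write $\mH$ for a high-level model and $m$ for its number of variables, inputs included. Each high-level variable is assumed to have at least two values.

\begin{definition}[Constructive abstraction]
An \emph{alignment} $(\pi,\tau)$ from $\mL$ to $\mH$ assigns to the variables $X$ of $\mH$ disjoint sets $\pi(X)$ of variables of $\mL$, called \emph{blocks}, and surjective functions $\tau_X\colon\pi(X)\to X$. The blocks of the inputs must partition the inputs of $\mL$. The alignment is a \emph{constructive abstraction} if, for every set $S$ of non-inputs of $\mH$,
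\begin{equation}\label{eq:consistency}
\tau\circ\mL_{\Do(\pi(S))}=\mH_{\Do(S)}\circ\tau ,
\end{equation}
where $\tau$ acts blockwise and discards variables lying in no block.
\end{definition}

\begin{definition}[Conditions on alignments]
Let $\alpha(X)$ be the set of low-level variables having a path to $\pi(X)$ which contains no member of $\pi(\Pa(X))$. We call $\pi$:
\begin{itemize}
\item \emph{simple} if $\alpha(X)$ is disjoint from $\pi(Y)$ whenever $X\ne Y$;
\item \emph{extra-simple} if the sets $\alpha(X)$ are pairwise disjoint;
\item \emph{full} if, for each non-input parent $Y$ of any $X$, every member of $\pi(Y)$ has a path to $\pi(X)$.
\end{itemize}
\end{definition}

Since $\pi(Y)\subseteq\alpha(Y)$, extra-simple implies simple. The meaning of `mechanism-level' depends on which equations between diagrams are allowed. The characterisation in \cite[Sec.~6.2]{LT26} says that a constructive abstraction is mechanism-level exactly when $\pi$ is simple, extra-simple, or extra-simple and full, for free Cartesian, Markov, or cd-categories respectively. The Cartesian case applies to deterministic models. We work directly with these graphical conditions.

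We will also meet two weaker notions.

\begin{definition}[Interchange abstraction]
An \emph{interchange experiment} is given by disjoint sets $S_1,\dots,S_n$ of non-inputs and input values $u_0,\dots,u_n$. For each $j\ge1$ one runs the model on $u_j$ and records the value of $S_j$. One then runs it on $u_0$ with these values imposed. An alignment is an \emph{interchange abstraction} if $\tau$ always sends the outcome distribution in $\mL$ for $(\pi(S_j))_j$ and $(u_j)_j$ to that in $\mH$ for $(S_j)_j$ and $(\tau(u_j))_j$.
\end{definition}

\begin{definition}[Iso-constructive abstraction]
For a deterministic model $\mM$, let $F_\mM$ be the map on joint values which fixes the inputs and applies all mechanisms simultaneously. An \emph{iso-constructive abstraction} from a deterministic $\mL$ to $\mH$ consists of a deterministic model $\mM$, a constructive abstraction $\mM\to\mH$, and a bijection $\rho$ from the joint values of $\mL$ to those of $\mM$. We require that $\rho$ acts separately on inputs and non-inputs, and that $F_\mM=\rho F_\mL\rho^{-1}$. Moreover, whenever $\mM'$ arises from $\mM$ by setting non-inputs to constants, $\rho^{-1}F_{\mM'}\rho$ must equal $F_{\mL'}$ for an acyclic model $\mL'$ with the variables and inputs of $\mL$.
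\end{definition}

\subsection{Circuits and costs}

\begin{definition}[Costs]
A \emph{circuit} is a causal model, possibly stochastic, whose variables are bits with at most two parents each. Its \emph{size} is its number of variables. We write $\Cint(\mH)$, $\Ciso(\mH)$ and $\Ccon(\mH)$ for the least size of a circuit with an interchange, iso-constructive or constructive abstraction to $\mH$, respectively. We define $\Csim(\mH)$ by requiring a simple constructive abstraction, and $\Cmec(\mH)$ by requiring an extra-simple and full one.
\end{definition}

Thus $\Ccon\le\Csim\le\Cmec$. Upper bounds on $\Cmec$ and lower bounds on $\Csim$ apply to all three meanings of `mechanism-level'. We record three basic facts.

\begin{lemma}\label{lem:det}
Let $\mL\to\mH$ be a constructive abstraction with $\mH$ deterministic. Then the mechanisms of $\mL$ can be replaced by functions, keeping its graph and the abstraction.
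\end{lemma}
\begin{proof}
For each mechanism and argument select an outcome of positive probability. Every run of the new model, under any intervention, had positive probability in the old one. The right-hand side of \eqref{eq:consistency} is deterministic, so that run decodes correctly.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\mL\to\mH$ be a constructive abstraction and $X$ a non-input of $\mH$. Define $g_X\colon\pi(\Pa(X))\to\pi(X)$ by imposing the argument on $\pi(\Pa(X))$, giving all other inputs a fixed value ($0$ in a circuit), and running $\mL$. Then
\begin{equation}\label{eq:local}
\tau_X\circ g_X=c_X\circ\tau .
\end{equation}
\end{lemma}
\begin{proof}
Take the marginal on $X$ of \eqref{eq:consistency}, with $S$ the set of non-input parents of $X$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $(\pi,\tau)$ be an alignment from $\mL$ to $\mH$. Suppose the non-inputs of $\mL$ are partitioned into modules $M_X\supseteq\pi(X)$, one for each non-input $X$, with all parents of members of $M_X$ lying in $M_X\cup\pi(\Pa(X))$. If the channel $g_X\colon\pi(\Pa(X))\to\pi(X)$ computed by each module satisfies \eqref{eq:local}, then $(\pi,\tau)$ is an extra-simple constructive abstraction.
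\end{lemma}
\begin{proof}
We have $\alpha(X)\subseteq M_X$ for non-inputs and $\alpha(X)=\pi(X)$ for inputs, so $\pi$ is extra-simple. Under $\Do(\pi(S))$ the joint distribution of the remaining non-input blocks is the product of the $g_X$ with $X\notin S$. Sum it over the fibres of the $\tau_X$ in reverse topological order. By \eqref{eq:local}, each summation replaces a factor $g_X$ by $c_X$, which depends on earlier blocks only through $\tau$. The result is \eqref{eq:consistency}.
\end{proof}

\section{From constructive to mechanism-level abstraction}\label{sec:main}

\subsection{Copying the circuit}

One way to separate the mechanisms is to give each its own copy of the low-level model.

\begin{proposition}\label{prop:copy}
Every $\mH$ satisfies $\Cmec(\mH)\le2m\,\Ccon(\mH)$.
\end{proposition}
\begin{proof}
Let $(\pi,\tau)$ be a constructive abstraction from a circuit $\mL$ of size $s$. We keep its input blocks and define new modules $M_X$ and blocks $\pi'(X)$ in topological order. The module $M_X$ contains a copy of each variable of $\mL$ outside $\pi(\Pa(X))$. Copies of inputs are set to $0$. The other copies keep their mechanisms, reading any parent in $\pi(Y)$, for $Y\in\Pa(X)$, from its counterpart in $\pi'(Y)$.

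To ensure fullness, add a chain of $\#\pi'(\Pa(X))$ gates computing the parity of $\pi'(\Pa(X))$. Let $\pi'(X)$ consist of the copy of $\pi(X)$ and the last gate of this chain, if there is one. Decode it by $\tau_X$, ignoring the extra bit. Lemmas~\ref{lem:local} and~\ref{lem:glue} show that we obtain an extra-simple constructive abstraction.

Blocks are non-empty, so $\#\pi'(Y)\le2\,\#\pi(Y)$. Each module therefore has at most $s+\#\pi(\Pa(X))\le2s$ variables, and each input block has at most $s$.
\end{proof}

\subsection{Lookup models}

To show that this cannot be improved we use the following result.

\begin{theorem}[Holmgren and Rothblum \cite{HR24}]\label{thm:HR}
There is a Boolean circuit of fan-in two and size $O(N+r\log^3N)$ which, given $T\in\{0,1\}^N$ and indices $i_1,\dots,i_r\in\{1,\dots,N\}$ in binary, outputs $T_{i_1},\dots,T_{i_r}$.
\end{theorem}

\begin{example}[Lookup model]\label{ex:lookup}
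Let $N\ge2$ be a power of two. The model $\mH_{r,N}$ has inputs $T\in\{0,1\}^N$ and $I_1,\dots,I_r\in\{1,\dots,N\}$, and non-inputs
\[
X_j:=T_{I_j},\qquad\Pa(X_j)=\{T,I_j\},\qquad j=1,\dots,r.
\]
Take the circuit of Theorem~\ref{thm:HR}, copy its $j$-th output to a new variable forming $\pi(X_j)$, and let $\tau=\id$. The new variables have no children, so intervening on them affects nothing else. This is a constructive abstraction, giving $\Ccon(\mH_{r,N})=O(N+r\log^3N)$.
\end{example}

The lower bound holds for arbitrary finite low-level models, with any in-degrees and mechanisms. Write $h$ for the binary entropy function.

\begin{proposition}\label{prop:lookup}
Let $(\pi,\tau)$ be a simple alignment from a causal model $\mL$ to $\mH_{r,N}$, and let $0\le\varepsilon<1/2$. Suppose that, on every input of $\mL$ and for every $j$, the decoded values satisfy $X_j=T_{I_j}$ with probability at least $1-\varepsilon$. Then
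\[
\sum_{\text{edges }Z\to Z'\text{ of }\mL}\log|Z|\ \ge\ (1-h(\varepsilon))\,rN .
\]
\end{proposition}
\begin{proof}
The parents of $X_j$ are inputs, so $\alpha(X_j)$ consists of all ancestors of $\pi(X_j)$ outside $\pi(T)\cup\pi(I_j)$. By simplicity it contains no inputs, and for $i\ne j$ there is no path from $\pi(I_i)\cup\pi(X_i)$ to $\pi(X_j)$. It follows that the sets
\[
P_j:=\{Z\in\alpha(X_j)\mid\text{there is a path from }\pi(I_j)\cup\pi(X_j)\text{ to }Z\}
\]
are pairwise disjoint. Note that $\pi(X_j)\subseteq P_j$.

Let $B_j$ be the set of variables outside $P_j\cup\pi(I_j)$ which have a child in $P_j$. No member of $B_j$ can be reached from $P_j\cup\pi(I_j)$, since it would then belong to $P_j$. So we may sample $B_j$ without knowing the value of $\pi(I_j)$, and afterwards sample $P_j$ from $B_j$ and $\pi(I_j)$ alone.

Choose $T$ uniformly, place a fixed $\tau$-preimage of it on $\pi(T)$, and fix all other inputs outside $\pi(I_j)$. Given $B_j$ and any address $a$, we can guess $T_a$ with error at most $\varepsilon$: place a preimage of $a$ on $\pi(I_j)$, run the mechanisms of $P_j$, and apply $\tau_{X_j}$. Writing $\Ent$ for Shannon entropy, Fano's inequality gives
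\[
N-\Ent(B_j)\le\Ent(T\mid B_j)\le\sum_{a=1}^N\Ent(T_a\mid B_j)\le N h(\varepsilon).
\]
Hence $\sum_{Z\in B_j}\log|Z|\ge(1-h(\varepsilon))N$. Every member of $B_j$ sends an edge into $P_j$, and the $P_j$ are disjoint, so we may sum over $j$.
\end{proof}

We now reach our main result.

\begin{theorem}\label{thm:main}
Every $\mH$ satisfies $\Cmec(\mH)\le2m\,\Ccon(\mH)$. Conversely, there is a constant $c>0$ such that for every $m\ge3$ there are deterministic models $\mH$ with $m$ variables, depth one and in-degree at most two, for which
\[
\Csim(\mH)\ \ge\ c\,m\,\Ccon(\mH).
\]
\end{theorem}
\begin{proof}
The first claim is Proposition~\ref{prop:copy}. For the second, let $r=\lfloor(m-1)/2\rfloor\ge m/4$ and take $\mH_{r,N}$ with $N\ge r\log^3N$. If $m$ is even, add an input bit without children; the proof of Proposition~\ref{prop:lookup} is unchanged. Example~\ref{ex:lookup} gives $\Ccon=O(N)$. A circuit of size $s$ has at most $2s$ edges, so Proposition~\ref{prop:lookup} gives $\Csim\ge rN/2$.
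\end{proof}

\begin{remark}
The theorem does not rely on complicated abstraction maps. The small circuit uses $\tau=\id$, and Proposition~\ref{prop:copy} keeps the given maps apart from ignoring one bit per block.
\end{remark}

\section{Lower bounds for arbitrary abstraction maps}\label{sec:terms}

The lookup model has one large variable with many children, and one might hope that sparse models behave better. To show otherwise we will move the table into a mechanism. We must then prevent $\tau$ from evaluating that mechanism on the circuit's behalf.

\subsection{Terms}

Fix a DAG $G$ in which every parentless vertex is an input, and fix its value sets. Suppose that each input has at most $q$ values.

\begin{definition}[Terms]
The set of \emph{terms} of a variable is defined by $\Tm(I):=I$ for inputs and $\Tm(X):=\prod_{Y\in\Pa(X)}\Tm(Y)$ otherwise. A deterministic model on $G$ defines \emph{evaluation} maps $e_X\colon\Tm(X)\to X$ by
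\[
e_I:=\id,\qquad e_X:=c_X\circ\prod_{Y\in\Pa(X)}e_Y .
\]
\end{definition}

A term is thus a tree with one leaf for each path from an input to $X$, each leaf carrying its own input value.

\begin{lemma}\label{lem:terms}
For each variable $X$ and integer $s\ge1$ there is a family $\Phi$ of at most $2^{qs}(5s)^{3s}$ maps on $\Tm(X)$ with the following property. If a circuit of size at most $s$ has a constructive abstraction $(\pi,\tau)$ to any deterministic model on $G$ with these value sets, then $e_X$ factors through some $\varphi\in\Phi$ taking at most $2^{\#\pi(X)}$ values.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:det} we may take the circuit to be deterministic. For each input $I$ choose $\varphi_I\colon I\to\pi(I)$ with $\tau_I\circ\varphi_I=\id$. For each non-input $Y$ set $\varphi_Y:=g_Y\circ\prod_{Z\in\Pa(Y)}\varphi_Z$, with $g_Y$ as in Lemma~\ref{lem:local}. Induction using \eqref{eq:local} gives $\tau_X\circ\varphi_X=e_X$. Let $\Phi$ consist of all maps $\varphi_X$ arising in this way.

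Each is determined by the circuit, the blocks and the $\varphi_I$; the maps $\tau$ need not be specified. Each circuit variable has at most $1+2+4s+16s^2\le23s^2$ possible descriptions. Since blocks are non-empty, it has at most $m+1\le2s$ possible block labels. This gives at most $s(46s^3)^s\le(5s)^{3s}$ choices. The $\varphi_I$ are together specified by at most $qs$ bits.
\end{proof}

\subsection{Parity towers}

\begin{definition}[Tower model]\label{def:tower}
Let $A_1,\dots,A_d$, with $d\ge2$, be inputs with $q$ values each, and let $\Omega$ be their product. For $f\colon\Omega\to\{0,1\}$, a \emph{tower model} $\mH_f$ has non-inputs
\[
W_i:=(W_{i-1},A_i)\quad(2\le i<d),\qquad X_1:=f(W_{d-1},A_d),
\]
where $W_1$ means $A_1$, followed by bits $X_2,\dots,X_t$. Each of these bits is the parity of a non-empty set of earlier $X_i$. We regard these sets as fixed, and write $K$ for the number of paths from $X_1$ to $X_t$.
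\end{definition}

\begin{lemma}\label{lem:tower}
For each integer $s\ge1$, the number of $f$ with $\Ccon(\mH_f)\le s$ is at most $2^\lambda$, where
\[
\lambda=qs+3s\log(5s)+K\,2^{s/K}.
\]
\end{lemma}
\begin{proof}
We have $\Tm(X_t)=\Omega^K$, with evaluation $(u_1,\dots,u_K)\mapsto f(u_1)\oplus\dots\oplus f(u_K)$. Fix a map $\varphi$ on $\Omega^K$ with at most $2^s$ values. The functions $f$ whose evaluation factors through $\varphi$ form a subspace $U$ of $\mathbb{F}_2^\Omega$. By Lemma~\ref{lem:terms} it suffices to show that $D:=\dim U\le K2^{s/K}$, and for this we may assume $D\ge K$.

The functionals $f\mapsto f(u)$ span the dual of $U$, so we can choose $D$ points of $\Omega$ whose functionals are linearly independent on $U$. List each $K$-element subset of these points as a term. Any two of these terms are evaluated differently by some $f\in U$, and so have different images under $\varphi$. Hence $(D/K)^K\le\binom DK\le2^s$.
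\end{proof}

\subsection{Sparse models}

The monoidal product $\mH_1\otimes\dots\otimes\mH_r$ of causal models is their disjoint union.

\begin{lemma}\label{lem:additive}
For deterministic models, $\Csim(\mH_1\otimes\dots\otimes\mH_r)=\sum_j\Csim(\mH_j)$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

In contrast, $\Ccon$ is far from additive.

\begin{theorem}\label{thm:sparse}
There is a constant $c>0$ such that, for infinitely many $m$, some deterministic model $\mH$ with $m$ variables and all in- and out-degrees at most two satisfies
\[
\Csim(\mH)\ \ge\ \frac{c\,m}{\log^2m}\,\Ccon(\mH).
\]
\end{theorem}
\begin{proof}
Let $n$ be large and $N=2^n$. Take a tower with $q=2$ and $d=n$, in which $X_1$ is followed by $n-2$ layers of two bits each. Both bits of the first layer copy $X_1$, and both bits of each later layer are the parity of the preceding layer. There are $4n-5$ variables, all in- and out-degrees are at most two, and $K=N/8$.

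For $s=\lfloor N/(8n)\rfloor$, Lemma~\ref{lem:tower} has $\lambda\le N/4+3N/8+N/4<N$. So some $f$ satisfies $\Ccon(\mH_f)\ge N/(8n)$. Let $\mH$ be the product of $r=\lfloor N/n^3\rfloor$ copies of $\mH_f$. By Lemma~\ref{lem:additive}, $\Csim(\mH)\ge rN/(8n)$.

For the upper bound take $\tau=\id$, and implement the $W_i$ and the parities directly, using $O(rn^2)$ gates. Compute all $r$ instances of $X_1$ from their parent blocks with one circuit from Theorem~\ref{thm:HR}, whose table is the truth table of $f$, and copy the answers into their blocks. Whatever values are imposed on some of the blocks, every other non-input block is computed correctly from its parent blocks. Hence $\Ccon(\mH)=O(N)$. The ratio is $\Omega(r/n)$, while $m=(4n-5)r$ and $\log m=\Theta(n)$.
\end{proof}

\section{Interchange and iso-constructive abstraction}\label{sec:weak}

The weaker abstractions need not supply circuits for the individual mechanisms, so Proposition~\ref{prop:copy} is unavailable. We can instead leave every mechanism unevaluated.

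\begin{proposition}\label{prop:unfold}
Every deterministic $\mH$ satisfies $\Cmec(\mH)\le2^m\min\{\Cint(\mH),\Ciso(\mH)\}$.
\end{proposition}
\begin{proof}
Identify each $X$ with the integers modulo $|X|$, and let $b_X=\lceil\log|X|\rceil\le2\log|X|$. Represent an input $I$ by $b_I$ bits, read modulo $|I|$. For a non-input $X$, let $\pi(X)$ consist of a copy $y$ of all its parent blocks, together with $b_X$ bits $z$ whose mechanisms are constantly $0$. Set $\tau_X(y,z):=c_X(\tau(y))+z \bmod |X|$. This map is surjective and $\pi$ is full, so Lemma~\ref{lem:glue} applies.

The size is $\sum_X b_X n_X$, where $n_X\le2^{m-1}$ counts the paths starting at $X$. It is therefore at most $2^m\sum_X\log|X|$. Either kind of abstraction from a circuit of size $s$ gives a surjection from $\{0,1\}^s$ onto the joint values of $\mH$, so $\sum_X\log|X|\le s$.
\end{proof}

This bound is again optimal up to a constant factor.

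\begin{theorem}\label{thm:weak}
For every $m\ge5$ there are deterministic models $\mH$ and $\mH'$, each with $m$ variables, such that
\[
\Ccon(\mH)\ge2^{m-7}\,\Ciso(\mH)\qquad\text{and}\qquad\Ccon(\mH')\ge2^{m-7}\,\Cint(\mH').
\]
\end{theorem}
\begin{proof}
Take a tower with $d=2$, $q=2^k$ and $X_j:=X_1\oplus\dots\oplus X_{j-1}$ for $2\le j\le t$, so that $K=2^{t-2}$. For fixed $t\ge2$ and $s=Kk$, Lemma~\ref{lem:tower} has $\lambda=O(k2^k)$, whereas $|\Omega|=4^k$. So for all large $k\ge m$ there is a non-constant $f$ with
\begin{equation}\label{eq:hard}
\Ccon(\mH_f)>2^{t-2}k .
\end{equation}

\emph{Iso-constructive case.} Let $t=m-2$ and $\mH=\mH_f$. Consider the circuit $\mL$ with $2k$ input bits $u$ and mechanisms
\[
u':=u,\qquad z_1:=0,\qquad y_j:=y_{j-1}\oplus z_j,\qquad z_{j+1}:=y_j\qquad(1\le j<t),
\]
where $y_0$ means $0$. Its size is at most $6k$. Put $\delta_j=1$ for $j\le2$ and $\delta_j=0$ otherwise. Let $\rho$ replace each $z_j$ by $x_j=z_j\oplus\delta_jf(u')$ and fix the other coordinates. This is a bijection acting separately on inputs and non-inputs. The map $\rho F_\mL\rho^{-1}$ is $F_\mM$ for the acyclic model
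\[
u':=u,\qquad x_1:=f(u),\qquad y_j:=y_{j-1}\oplus x_j\oplus\delta_jf(u'),\qquad x_{j+1}:=y_j\oplus\delta_{j+1}f(u).
\]
Under any intervention on the $x_j$ we have $u'=u$, so $y_1=x_1\oplus f(u)$ and $y_j=x_1\oplus\dots\oplus x_j$ for $j\ge2$. Hence $\pi(X_j)=\{x_j\}$ with $\tau=\id$ gives a constructive abstraction $\mM\to\mH$.

If any non-inputs of $\mM$ are set to constants, the updated value of $u'$ is still a function of $u$ alone. After conjugating back by $\rho$, each non-input therefore depends only on earlier variables in the order $u,u',z_1,y_1,z_2,\dots,z_t$, as required. So $\Ciso(\mH)\le6k$, and by \eqref{eq:hard} the ratio is at least $2^{m-4}/6$.

\emph{Interchange case.} Let $t=m-3$. Form $\mH'$ from $\mH_f$ by adding a non-input bit $E:=0$ and setting $X_1:=E\cdot f(A_1,A_2)$. Given a constructive abstraction to $\mH'$, replacing the mechanisms on $\pi(E)$ by constants which decode to $1$ yields one to $\mH_f$. Thus $\Ccon(\mH')>2^{m-5}k$. In every interchange experiment, all non-inputs of $\mH'$ equal $0$. So $2k$ inputs and $m-2$ constants give an interchange abstraction with $\tau=\id$, and $\Cint(\mH')\le3k$.
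\end{proof}

\begin{remark}\label{rem:live}
The model $\mH'$ has a branch which interchange experiments never activate. This is used only to obtain the exact order $2^m$. The model $\mH_f$ itself has $\Cint(\mH_f)=O(mk)$, as we verify in Appendix~\ref{app:proofs}, and so already gives a factor $\Omega(2^m/m)$.
\end{remark}

\section{Generic models}\label{sec:generic}

The models in Theorems~\ref{thm:main} and~\ref{thm:sparse} use one mechanism many times. When the mechanisms are chosen independently at random, the costs can be found exactly. Write $p(X)$ for the number of paths from inputs to $X$, so that $p(I)=1$ for an input.

\begin{theorem}\label{thm:generic}
Fix a DAG with inputs in which every non-input has at least two parents. Let $\mH$ give each variable the value set $\{0,1\}^k$, and let its mechanisms be independent, uniformly random functions. With probability tending to $1$ as $k\to\infty$,
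\[
\Ccon(\mH)=\Csim(\mH)=\Cmec(\mH)=k\sum_Xp(X),
\]
and every constructive abstraction to $\mH$ from a circuit of size at most $2^{k/2}$ has $\#\pi(X)\ge k\,p(X)$ for all $X$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:proofs}.
\end{proof}

The optimum is attained by the circuit which stores each term without evaluating it. Any circuit which saves even one bit in one of these blocks must be exponentially large in $k$.

\section{Discussion}\label{sec:discussion}

\paragraph{Should good abstractions be mechanism-level?}
What occurs in trained models remains an empirical matter. However, Theorem~\ref{thm:main} shows that efficiency alone can rule out the mechanism level, for a task as ordinary as answering a batch of lookups. The constructive abstraction in Example~\ref{ex:lookup} is exact and has identity maps, so it seems hard to dismiss as a poor explanation. Theorem~\ref{thm:generic} points the other way for random models, but its optimal circuits leave all the computing to $\tau$.

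\paragraph{Remaining gaps.}
For bounded degree we have not closed the gap between $m/\log^2m$ and $m$. The examples in Theorem~\ref{thm:main} have constructive cost $s=\Omega(m\log^3m)$, and we do not know whether $\Csim$ can be $\Omega(ms)$ when $s=O(m)$. As a function of $s$ alone, the worst case of $\Csim$ lies between the $\Omega(s^2/\log^2s)$ implied by \cite{BF15} and the $2s^2$ given by Proposition~\ref{prop:copy}. The functions $f$ in Theorems~\ref{thm:sparse} and~\ref{thm:weak} come from counting and are not explicit.

\paragraph{Other semantics.}
Our lower bounds use finiteness, and versions for real-valued variables would need some regularity of the mechanisms or of $\tau$. Our upper bounds copy blocks freely. It would be interesting to know the cost of component-level abstraction for the quantum models of \cite[Sec.~7]{LT26}, where copying is unavailable.

\appendix

\section{Proofs}\label{app:proofs}

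\begin{proof}[Proof of Lemma~\ref{lem:additive}]
Taking a disjoint union of circuits gives one inequality. Conversely, let $\mL$ have a simple constructive abstraction to the product. By Lemma~\ref{lem:det} we may assume that $\mL$ is deterministic. Let $Q_j$ be the union of the blocks of $\mH_j$.

There is no path from $Q_i$ to $Q_j$ for $i\ne j$. Otherwise take a shortest such path over all pairs $i\ne j$, running from $\pi(Y)$ to $\pi(X)$, say. Its interior meets no block, and $Y$ is not a parent of $X$. Its first vertex then lies in $\alpha(X)\cap\pi(Y)$, contradicting simplicity.

Let $L_j\supseteq Q_j$ be the set of variables on paths which begin and end in $Q_j$. By the above, the $L_j$ are disjoint. Suppose $Z\notin L_j$ has a child in $L_j$. Then $Z$ has no ancestor in $Q_j$, by the definition of $L_j$, and none in any other $Q_i$, by the above. As all inputs lie in blocks, $Z$ has the same value for all inputs and all interventions on blocks. Substituting these constants into the mechanisms turns $L_j$ into a circuit with a constructive abstraction to $\mH_j$. It is simple, since the sets $\alpha(X)$ can only have shrunk. Hence $\#L_j\ge\Csim(\mH_j)$, and we sum over $j$.
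\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:live}]
Let $\pi(X_1)$ copy the $2k$ input bits and let $\pi(X_2)$ copy $\pi(X_1)$. Call the values of these blocks $u$ and $v$, and decode both by $f$. For $j\ge3$, let $\pi(X_j)$ hold copies of $u$ and $v$ together with the bit
\[
z_j:=[u\ne v]\oplus z_3\oplus\dots\oplus z_{j-1},
\]
and set $\tau_{X_j}(u,v,z):=z\cdot(f(u)\oplus f(v))$. These maps are surjective since $f$ is not constant. The size is $O(mk)$, as $k\ge m$.

In a run without interventions we have $u=v$ and all $z_j=0$, and every block decodes correctly. Now consider the final run of an interchange experiment, and put $\Delta=f(u)\oplus f(v)$ for its values of $u$ and $v$. Every block $\pi(X_j)$ with $j\ge3$ decodes to $z_j\Delta$; for an imposed block this holds because $z_j=0$. If $\pi(X_j)$ is not imposed, the parity of the earlier decoded values is
\[
\Delta\cdot(1\oplus z_3\oplus\dots\oplus z_{j-1})=z_j\Delta ,
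\]
since $\Delta=1$ implies $u\ne v$. So the mechanism of $X_j$ is respected. Those of $X_1$ and $X_2$ are respected by construction.
\end{proof}

\subsection{Generic models}

We work in the setting of Theorem~\ref{thm:generic} and put $q=2^k$. Each mechanism is a table with at least $q^2$ positions, holding independent uniform entries.

\begin{lemma}\label{lem:generic}
Let $X$ be a non-input whose terms have $n$ internal nodes, and let $q$ be sufficiently large in terms of $n$. If $\varphi$ is a fixed map on $\Tm(X)$ with at most $q^{p(X)}/2$ values, then $e_X$ factors through $\varphi$ with probability at most $2^{-R}$, where $R=\lfloor q^2/(64n^2)\rfloor$.
\end{lemma}
\begin{proof}
We first make two observations about a uniformly random model.

\emph{(a) Fixed terms $w\ne w'$ have equal evaluations with probability at most $n/q$.} We prove the bound $\ell/q$ for terms of height $\ell$, by induction. It is clear for inputs. Otherwise the subterms of $w$ and $w'$ differ at some parent, and so evaluate equally with probability at most $(\ell-1)/q$. If they evaluate differently, then two distinct positions of the root's table are consulted. That table is independent of all tables used below the root, so the two entries agree with probability $1/q$.

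\emph{(b) Let $J$ be a fixed set of at most $q^2/(32n)$ table positions. The evaluation of a uniformly random term consults $J$ with probability at most $1/32+n^2/q^2$.} Consider the process in which every node of the tree receives an independent uniform value. Distinct internal nodes have disjoint sets of children, so their argument tuples are independent, and each is uniform on at least $q^2$ positions. Some node therefore consults $J$ with probability at most $1/32$, and two nodes consult the same position with probability at most $n^2/q^2$. The true evaluation can be coupled with this process so that they agree unless the latter event occurs, by drawing each table entry when it is first needed. This proves (b).

Now pair off terms within each fibre of $\varphi$. At most one term per fibre is left over, so we obtain at least $q^{p(X)}/4$ disjoint pairs, each of which we order arbitrarily. Draw $R$ of these pairs independently and uniformly. Evaluate them in turn, revealing table entries only when they are consulted, and say that a pair \emph{passes} if its two evaluations agree. If $e_X$ factors through $\varphi$ then all pairs pass. It suffices to show that, given any history, the next pair $(w,w')$ passes with probability at most $1/2$.

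The set $J$ of positions revealed so far has size at most $2nR\le q^2/(32n)$. Given the history, the other entries are independent and uniform. Resample the entries in $J$ to obtain a model $\widehat\mH$. Conditionally on the history, $\widehat\mH$ is uniformly random and independent of $(w,w')$. If the pair passes in $\mH$, then either it passes in $\widehat\mH$, or one of its two evaluations in $\widehat\mH$ consults $J$. Since the pairs are disjoint, each of $w$ and $w'$ takes any given value with at most four times the uniform probability. By (a) and (b), the probability of passing is at most
\[
\frac nq+2\cdot4\left(\frac1{32}+\frac{n^2}{q^2}\right),
\]
which is at most $1/2$ for large $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
All mechanisms are surjective except with probability at most $mq(1-1/q)^{q^2}\le mqe^{-q}$. When they are, every $e_X$ is surjective by induction. Give each input $k$ bits, let every other block copy its parent blocks, and take $\tau_X=e_X$. This alignment is full, and by Lemma~\ref{lem:glue} it is an extra-simple constructive abstraction. So $\Cmec(\mH)\le k\sum_Xp(X)$.

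For the lower bound let $s=\lfloor\sqrt q\rfloor$. Every input $I$ has $\#\pi(I)\ge k$, since $\tau_I$ is surjective. For a non-input $X$, the family $\Phi$ of Lemma~\ref{lem:terms} has $2^{O(q^{3/2})}$ members and does not depend on the mechanisms. If some constructive abstraction from a circuit of size at most $s$ has $\#\pi(X)\le kp(X)-1$, then $e_X$ factors through a member of $\Phi$ with at most $q^{p(X)}/2$ values. By Lemma~\ref{lem:generic} and a union bound, this has probability at most $2^{O(q^{3/2})-\Omega(q^2)}$, which tends to $0$.

A further union bound over the $m$ variables gives the claim about blocks. The blocks are disjoint and $k\sum_Xp(X)\le s$ for large $k$, so $\Ccon(\mH)\ge k\sum_Xp(X)$.
\end{proof}

\end{document}
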